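\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newcommand{\diag}{\operatorname{diag}}

\title{Chaotic convergence of Ogita-Aishima's unmodified refinement algorithm at a double eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ogita and Aishima's basic algorithm for refining a symmetric eigendecomposition divides by differences of approximate eigenvalues. For multiple eigenvalues, the offending equations are normally replaced. We ask what happens if they are kept. We consider exact arithmetic and a matrix of order $n\ge3$ with one double eigenvalue and otherwise simple spectrum. From a small Gaussian perturbation of an eigenvector matrix, the unmodified algorithm converges with probability bounded away from zero, and with probability close to one given that its first correction is small. On the set of initial matrices that we construct, convergence is governed by the chaotic map $q\mapsto1-1/(2q^2)$. The logarithms of the $k$th correction, residual and eigenvalue error are asymptotic to $-\beta k$, $-\beta k^2/2$ and $-\beta k^2$, where $3\beta$ is the Lyapunov exponent of this map and does not depend on the matrix. The set has positive measure but is nowhere dense, and each of its points is a limit of initial matrices for which the algorithm fails.
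\end{abstract}

\section{Introduction}
Let $A$ be a real symmetric matrix of order $n$, and let $X_0$ be close to an {\it eigenvector matrix} of $A$, that is, to an orthogonal matrix whose columns are eigenvectors. A refinement algorithm builds a sequence $X_{k+1}=X_k(I+E_k)$ that is meant to converge to such a matrix. This allows one to raise the precision of a computed eigendecomposition without starting again.

Ogita and Aishima \cite{OA1} obtain $E_k$ by linearizing the conditions of orthogonality and diagonality. Their basic algorithm converges quadratically when the spectrum is simple. It divides by differences of approximate eigenvalues, so for a multiple eigenvalue they replace some of the equations by symmetry conditions, and they prove quadratic convergence of this modified algorithm. Shiroma and Yamamoto \cite{SY} explain, by a fixed-point argument, why the discarded equations are not needed. Clusters are treated in \cite{OA2}. Among recent works, \cite{TO} assumes distinct eigenvalues, while the non-Hermitian method of \cite{Terao} suppresses the corrections inside a cluster and is observed to be unstable when it does not.

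The motivation in \cite{SY} is that the basic algorithm ceases to work for multiple eigenvalues. However, the numerators vanish together with the denominators, and we know of no theorem on what the basic algorithm actually does. In this paper we study this question in exact arithmetic, for $n\ge3$ and a spectrum that is simple apart from one double eigenvalue. We show that both convergence and failure occur with probability bounded away from zero, however small the random initial error is. We construct a set of initial matrices, of positive measure, on which the eigenvectors converge linearly and the residual decays like $e^{-\beta k^2/2}$. The constant $\beta$ is independent of $n$ and of the eigenvalues. Every point of this set can be turned into a failure by an arbitrarily small perturbation. The precise statement is Theorem \ref{main}.

The closest precedent known to us is due to Griewank and Osborne \cite{GO}. They reduce Newton's method at an irregular singularity to a one-dimensional rational iteration, which can be chaotic. Basins of positive measure with holes near every point were named {\it riddled} in \cite{AYYK}. We also borrow two standard ideas from dynamics: the expanding orbifold metric of a postcritically finite map \cite[\S19]{Milnor}, and the distortion argument used to prove absolute continuity of stable foliations.

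Below, $\|\cdot\|$ is the 2-norm, and $a\asymp b$ means that $a/b$ lies between two positive constants. The symbol $\top$ denotes transposition without conjugation, also for complex matrices.

\section{Ogita-Aishima's algorithm}
\subsection{The basic algorithm}
For $X=(\bm x_1,\ldots,\bm x_n)$, define $D(X)=\diag(d_1,\ldots,d_n)$ and $E(X)=(e_{ij})$ by
\begin{equation}
d_i=\frac{\bm x_i^\top A\bm x_i}{\bm x_i^\top\bm x_i},\qquad
e_{ii}=\frac{1-\bm x_i^\top\bm x_i}{2},\qquad
e_{ij}=\frac{\bm x_i^\top(A-d_jI)\bm x_j}{d_j-d_i}\quad(i\ne j).
\label{alg}
\end{equation}
The basic algorithm is the iteration of the rational map $\Phi(X)=X(I+E(X))$. We write $X_k=\Phi^k(X_0)$. It follows from (\ref{alg}) that
\begin{equation}
E(X)+E(X)^\top=I-X^\top X. \label{sym}
\end{equation}

\begin{Def}
$\mathcal S_0$ is the set of real $X_0$ for which a division by zero occurs at some step. $\mathcal S_\infty$ is the set of real $X_0$ for which some $X_k$ is defined and has $\|X_k\|>\sqrt5$.
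\end{Def}
The set $\mathcal S_\infty$ is open, and the algorithm fails on it. Indeed, let $s=\|X\|$, with left and right singular vectors $\bm u$ and $\bm v$. Then (\ref{sym}) gives $\bm u^\top\Phi(X)\bm v=s(3-s^2)/2$, so $\|\Phi(X)\|\ge s(s^2-3)/2$. Hence $\|X_k\|\to\infty$ for every $X_0\in\mathcal S_\infty\setminus\mathcal S_0$.

\subsection{The case of a double eigenvalue}
From now on, $n\ge3$ and $A$ has one double eigenvalue and $n-2$ simple ones. Fix an eigenvector matrix $X^*$ and put $D^*=X^{*\top}AX^*$. The algorithm is unchanged by a shift of $A$, and it commutes with orthogonal changes of basis and permutations of columns. We may therefore assume
\[
X^*=I,\qquad A=D^*=\diag(0,0,\Lambda),
\]
where $\Lambda=\diag(\lambda_3,\ldots,\lambda_n)$ has distinct nonzero diagonal entries. We allow $X$ to be complex and write
\[
X=\begin{pmatrix}U&V\\W&I+Z\end{pmatrix},\qquad
\tfrac12(I-U^\top U-W^\top W)=hI+N,\qquad W^\top\Lambda W=(m_{ij}),
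\]
where $U$ is $2\times2$, $h$ is a scalar and $N$ has trace zero. Put
\begin{gather*}
\Delta=m_{22}-m_{11},\qquad \tau=m_{12}/\Delta,\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\\
\omega=\max\{\|V\|,\|W\|,\|Z\|,\|N\|\},\qquad
K=\max\{\|U\|,\|W\|^2/|\Delta|\}.
\end{gather*}
The essential variables will be $\tau$ and $h$. The number $\omega$ measures the remaining errors, and a bound on $K$ is a nondegeneracy condition. A prime on one of these quantities denotes its value at $X'=\Phi(X)$, and a subscript $k$ its value at $X_k$. We fix a number $K_0$. Implied constants and smallness thresholds may depend on $A$ and $K_0$.

\begin{Lem}\label{step}
Suppose that $\Delta\ne0$, $K\le K_0$ and $|h|+\omega$ is sufficiently small. Put $t=(1-2h)\tau$, $H=hI+tJ$ and $b=|\tau|+|h|+\omega$. Then $X'$ is defined, and
\begin{align}
E(X)&=\diag(H,0)+O(\omega),\qquad U'=U+O(b),\label{s1}\\
W'&=WH+O(\omega\|W\|),\qquad\ \ \omega'=O(b\omega),\label{s2}\\
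-2h'&=(1-2h)t^2-3h^2-2h^3+O(b\omega),\label{s3}\\
\Delta'&=-\Delta\{t^2-h^2-4ht\tau+O(b\omega)\},\label{s4}\\
m_{12}'&=-\Delta\{(t^2-h^2)\tau+ht+O(b\omega)\}.\label{s5}
\end{align}
\end{Lem}

\begin{proof}
For $i,j\le2$ we have $\bm x_i^\top A\bm x_j=m_{ij}$ and $\bm x_i^\top\bm x_j=(1-2h)\delta_{ij}+O(\omega)$. Hence $d_1,d_2=O(\|W\|^2)$ and
\begin{equation}
\begin{split}
(1-2h)(d_2-d_1)&=\Delta+O(\omega\|W\|^2),\\
\bm x_1^\top(A-d_2I)\bm x_2&=m_{12}+O(\omega\|W\|^2).
\end{split}\label{numden}
\end{equation}
For $j\ge3$ we have $d_j=\lambda_j+O(\omega^2)$. So far no assumption on $\Delta$ has been used.

Since $\|W\|^2\le K_0|\Delta|$, the number $\tau$ is bounded and the $d_i$ are distinct. Substitution in (\ref{alg}) gives the four blocks of $E(X)$:
\begin{align*}
E_{11}&=H+O(\omega),& E_{12}&=-U^\top V+O(\omega^2),\\
E_{21}&=-W+O(\omega\|W\|),& E_{22}&=-Z+O(\omega^2).
\end{align*}
Multiplying out $X(I+E)$, we obtain (\ref{s1}), the formula for $W'$, and
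\[
Z'=O(\omega^2),\qquad V'=(I-UU^\top)V+O(\omega^2).
\]
Here $I-UU^\top=U(I-U^\top U)U^{-1}=O(b)$, because $U^{-1}=(U^\top U)^{-1}U^\top$ is bounded. Next, (\ref{sym}) gives
\[
U'^\top U'+W'^\top W'=(I+E_{11})^\top(I-E_{11}-E_{11}^\top)(I+E_{11})+O(\omega^2).
\]
The polynomial on the right has no term linear in $E_{11}$. Replacing $E_{11}$ by $H$ therefore changes it by $O(b\omega)$, and turns it into $(1-2h)\{(1+h)^2+t^2\}I$. This proves (\ref{s3}) and $N'=O(b\omega)$, which completes (\ref{s2}). Finally,
\[
W'^\top\Lambda W'=H^\top W^\top\Lambda WH+O(b\omega|\Delta|),
\]
and the entries of this identity give (\ref{s4}) and (\ref{s5}).
\end{proof}

\subsection{The question treated in this paper}
The number $\tau$ is homogeneous of degree zero in $W$. By (\ref{s1}), making $X_0$ more accurate therefore makes the first correction neither small nor large. Moreover, (\ref{s2}) shows that this correction prevents $W$ from being reduced quadratically. The modified algorithm avoids all this by deleting the term $tJ$. If the term is kept, can the iteration make it decay by itself, and at what rate?

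\section{Dynamical analysis of the basic algorithm}
\subsection{The idea}
Suppose that $\tau$ is small, $h$ has order $\tau^2$ and $\omega$ is negligible. To leading order, (\ref{s3})--(\ref{s5}) then read $\tau'=\tau+h/\tau$ and $h'=-\tau^2/2$. In terms of
\[
q=q(X)=1+\frac{h}{\tau^2},\qquad f(q)=1-\frac1{2q^2},
\]
these equations become $\tau'=q\tau$ and $q'=f(q)$. Since $df/dq=q^{-3}$, the truncated model satisfies
\[
|\tau_k/\tau_0|=|(f^k)'(q_0)|^{-1/3}.
\]
Thus the corrections shrink precisely because $f$ separates nearby orbits.

The model is not valid when $q$ is too close to $0$, and typical orbits of $f$ come arbitrarily close to $0$. We shall show that for most initial values $\tau$ decays fast enough for the model to stay valid forever. The exceptional values produce the holes in the set of convergence.

\subsection{Properties of the map $f$}
The map $f$ sends $[-\infty,1]$ onto itself. Its critical points on the Riemann sphere are $0$ and $\infty$, and
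\begin{equation}
0\mapsto\infty\mapsto1\mapsto\tfrac12\mapsto-1\mapsto\tfrac12.\label{crit}
\end{equation}
We use the following form of the Lasota--Yorke theorem \cite{HK,Rychlik}.

\begin{Thm}\label{LY}
Let $F$ map a compact interval into itself and be monotone and $C^1$ on the interior of each interval of a finite partition. If $1/|F'|$ has bounded variation and supremum less than $1$, then $F$ has an ergodic invariant probability measure with a density of bounded variation.
\end{Thm}

\begin{Lem}\label{acim}
The map $f$ has an ergodic invariant probability measure $\mu$ equivalent to Lebesgue measure on $(-\infty,1]$. The function $\log|q|$ is $\mu$-integrable, and
\[
\beta\equiv-\int\log|q|\,d\mu=\frac13\int\log|f'|\,d\mu
\]
satisfies $0<\beta\le\frac13\log2$.
\end{Lem}

\begin{proof}
A direct computation shows that
\[
\varphi(q)=\left|\frac{5-3q}{(1-q^2)(1-2q)}\right|^{3/4}
\quad\text{satisfies}\quad
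\frac{\varphi(f(q))|f'(q)|}{\varphi(q)}=\left|\frac{8q^2+6}{(2q+1)(5-3q)}\right|^{3/4}.
\]
The difference and the sum of $8q^2+6$ and $(2q+1)(5-3q)$ are $14q^2-7q+1$ and $2q^2+7q+11$. Both are positive on $\mathbb R$, and the modulus of the last fraction tends to $4/3$ at infinity. Hence there is $\alpha>1$ such that
\begin{equation}
\varphi(f(q))|f'(q)|\ge\alpha\varphi(q).\label{expand}
\end{equation}
The weight $\varphi$ is integrable. In the coordinate $\int_{-\infty}^q\varphi$, the map $f$ becomes a continuous map $F$ of a compact interval. The function $1/|F'|$ is piecewise monotone and at most $1/\alpha$. Theorem \ref{LY}, with partition points $q=-\frac12$ and $q=0$, gives an ergodic measure $\mu$. Its density with respect to $dq$ is $O(\varphi)$ and is positive on some interval.

We claim that every nondegenerate interval is mapped onto $[-\infty,1]$ by an iterate of $f$. By (\ref{expand}), its images contain the turning point $0$ infinitely often. By (\ref{crit}), one of them then contains $[0,\frac12]$ or $[-1,0]$. The claim follows from $f^3([0,\frac12])\supset[-1,0]$ and $f^2([-1,0])=[-\infty,1]$. Since $\mu$ is invariant and $f$ maps Lebesgue null sets to null sets, $\mu$ is equivalent to Lebesgue measure.

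The bound on the density makes $\log|q|$ and $\log\varphi$ integrable. Thus $3\beta=\int\log|F'|\,d\mu\ge\log\alpha$. Since $F^k$ has at most $2^k$ monotone branches, $\int|(F^k)'|\,d\mu=O(2^k)$. Jensen's inequality now gives $3\beta\le\log2$.
\end{proof}

We can now describe the behavior that we are going to establish.

\begin{Def}\label{G}
$\mathcal G$ is the set of real $X_0$ with the following properties.
\begin{itemize}
\item[(a)] All $X_k$ are defined, and they converge to an orthogonal matrix $X_\infty$ with $AX_\infty=X_\infty D^*$.
\item[(b)] We have $\limsup_{k\to\infty}\|X_k-X_\infty\|^{1/k}=e^{-\beta}$, and
\begin{align*}
\log\|E(X_k)\|&=-\beta k+o(k),\\
\log\|AX_k-X_kD(X_k)\|&=-\tfrac12\beta k^2+o(k^2),\\
\log\|D(X_k)-D^*\|&=-\beta k^2+o(k^2).
\end{align*}
\item[(c)] $X_0$ lies in the closure of $\mathcal S_0$ and in the closure of $\mathcal S_\infty$.
\end{itemize}
\end{Def}

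We also need estimates for inverse branches of $f$. Let $B_r$ be the open complex disc of radius $r$ centered at $1/\sqrt2$, which is a zero of $f$. Suppose that $a\in(0,1)$, $\ell\ge1$ and $f^\ell(a)\in B_{1/20}$. The closure of $B_{1/5}$ avoids the orbit (\ref{crit}). Hence $f^\ell$ has a univalent inverse branch $\psi$ on $B_{1/5}$, real on the real axis, with $\psi(f^\ell(a))=a$.

Since $\varphi$ is bounded below on $(0,1)$, (\ref{expand}) gives $\psi'(f^\ell(a))=O(\alpha^{-\ell})$. Put $\nu=\alpha^{-1/4}$. By Koebe's distortion theorem, there is $\ell_*$ such that for $\ell\ge\ell_*$,
\begin{equation}
|\psi'|\le\tfrac18\nu^{3\ell}\le\tfrac1{500},\qquad \psi''/\psi'=O(1)\qquad\text{on }B_{1/6}.\label{koebe}
\end{equation}
We then call $\psi$ a {\it branch of length $\ell$}. The map $f$ is Lipschitz in the spherical metric, and the orbit (\ref{crit}) is forward invariant and stays away from $B_{1/5}$. So there is an absolute constant $C_0\ge2$ such that, for $y\in B_{1/5}$ and $y_j=f^j(\psi(y))$,
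\begin{equation}
C_0^{-\ell}\le|y_j|\le C_0^\ell,\qquad|(f^{\ell-j})'(y_j)|\le C_0^\ell\qquad(0\le j\le\ell).\label{crude}
\end{equation}
In particular, $|\psi'|\ge C_0^{-\ell}$.

\subsection{Reduction of the algorithm to $f$}
We call $X$ {\it regular} if $\Delta\ne0$ and $\omega\le|\tau|^5$. This implies $\tau\ne0$.

\begin{Lem}\label{reduce}
There is $r_0\in(0,\frac14)$ with the following property. Let $0<r\le r_0$, and let $X$ be regular with $K\le K_0$, $|q|\le1/r$ and $|\tau|\le r^7$. Then $X'$ is defined, $\Delta'\ne0$, and
\begin{gather}
\tau'=\tau\{q+O(\tau^2r^{-3})\},\qquad h'=-\tfrac12\tau^2\{1+O(\tau^2r^{-2})\},\label{r1}\\
\omega'=O(|\tau|\omega),\quad K'\le K+|\tau|^{1/2},\quad
\|E(X)\|\asymp|\tau|,\quad\|W'\|\asymp|\tau|\|W\|.\label{r2}
\end{gather}
If also $|q|\ge r$, then $X'$ is regular and
\begin{equation}
|\tau'/(q\tau)-1|\le|\tau|,\qquad|q'-f(q)|\le|\tau|.\label{r3}
\end{equation}
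If moreover $r=r_0$, then
\begin{equation}
q'=f(q)+c(q)\tau^2+O(\tau^3),\label{r4}
\end{equation}
where $c$ is holomorphic for $q\ne0$, with $c(1)=0$, $c(\frac12)=-\frac{19}2$ and $c(-1)=-8$.
\end{Lem}

\begin{proof}
We have $h=(q-1)\tau^2=O(\tau^2/r)$, so $b\asymp|\tau|$ and $b\omega=O(\tau^6)$. By (\ref{s4}) and (\ref{s5}),
\begin{equation}
\tau'=\tau+\frac{ht(1+4\tau^2)+O(\tau^6)}{t^2-h^2-4ht\tau+O(\tau^6)}.\label{tau}
\end{equation}
The denominator is $-\Delta'/\Delta=\tau^2\{1+O(\tau^2r^{-2})\}$. Together with (\ref{s3}), this gives (\ref{r1}). Since $J$ is unitary, (\ref{s2}) gives $\|W'\|=|\tau|\|W\|\{1+O(|\tau|/r)\}$. As $|\tau|/r\le|\tau|^{6/7}$, (\ref{r2}) follows from (\ref{s1}) and (\ref{s2}).

Let $|q|\ge r$. By (\ref{r1}), the left-hand sides in (\ref{r3}) are $O(\tau^2r^{-6})=O(r|\tau|)$. Also $\omega'=O(r^7|\tau|^5)$, whereas $|\tau'|\ge r|\tau|/2$. This proves (\ref{r3}) and the regularity of $X'$ when $r_0$ is small.

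For $r=r_0$, put $\xi=1-q$. Then $h=-\xi\tau^2$ and $t=\tau(1+2\xi\tau^2)$, and (\ref{tau}) and (\ref{s3}) give
\[
\frac{\tau'}{\tau}=q-\xi(4-6\xi+\xi^2)\tau^2+O(\tau^3),\qquad
-\frac{2h'}{\tau^2}=1+(6\xi-3\xi^2)\tau^2+O(\tau^4).
\]
Hence (\ref{r4}) holds with
\[
c(q)=-\frac1{2q^2}\left\{6\xi-3\xi^2+\frac{2\xi(4-6\xi+\xi^2)}q\right\}.\qedhere
\]
\end{proof}

\begin{Def}
Let $\Omega$ be a disc centered on the real axis. A $\rho$-curve on $\Omega$ is a holomorphic map $\gamma:\Omega\to\mathbb C^{n\times n}$, real on the real axis, such that every $\gamma(z)$ is regular and has $|\tau|\le\rho$ and $q=z$.
\end{Def}

The next lemma says that such a curve can follow any branch of $f$ that is not too long.

\begin{Lem}\label{block}
There is $C_1\ge\max\{C_0,1/\nu\}$ with the following property. Let $\gamma$ be a $\rho$-curve on $\Omega$ with $K\le K_0-1$. Let $\psi$ be a branch of length $\ell$ with $\psi(B_{1/6})\subset\Omega$, and suppose that $\delta\equiv C_1^\ell\sqrt\rho\le1/200$.
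\begin{itemize}
\item[(i)] Let $y\in B_{1/6}$ and $X_0=\gamma(\psi(y))$. Then $X_0,\ldots,X_\ell$ are defined and regular, and (\ref{r2}) and (\ref{r3}) hold at each of these steps. For $0\le j\le\ell$,
\[
|q_j-f^j(\psi(y))|\le\delta,\qquad|\tau_j|\le\delta,\qquad K(X_j)\le K(X_0)+\delta.
\]
\item[(ii)] There is a univalent map $\iota:B_{1/10}\to B_{1/6}$, real on the real axis, with $|\iota(z)-z|\le\delta$ and $|\iota'(z)-1|\le\delta$, such that $\Phi^\ell\circ\gamma\circ\psi\circ\iota$ is a $\nu^\ell\rho$-curve on $B_{1/10}$.
\end{itemize}
\end{Lem}

\begin{proof}
Here $C$ denotes constants independent of $C_1$. Since $\rho\le C_1^{-2\ell}$, every quantity $C^\ell\rho$ is as small as we wish, also relative to $\delta$, once $C_1$ is large. Put $y_j=f^j(\psi(y))$. By (\ref{koebe}) and (\ref{crude}),
\[
|y_0\cdots y_{j-1}|^3=|(f^j)'(y_0)|^{-1}=|\psi'(y)|\,|(f^{\ell-j})'(y_j)|\le C_0^\ell.
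\]
We show by induction that Lemma \ref{reduce}, including (\ref{r3}), applies at each step with $r=r_0C_0^{-\ell}$, and that
\begin{equation}
|\tau_j|\le2\rho|y_0\cdots y_{j-1}|\le2C_0^\ell\rho.\label{ind}
\end{equation}
Suppose that the lemma applied to $X_0,\ldots,X_{j-1}$ and that (\ref{ind}) holds up to $j$. By (\ref{r3}) and the Lipschitz property of $f$, the spherical distance from $q_i$ to $y_i$ is at most $C^\ell\rho$ for $i\le j$. By (\ref{crude}), $|q_i-y_i|$ and $|q_i/y_i-1|$ have bounds of the same form. The quantity $K$ has increased by at most $\ell(2C_0^\ell\rho)^{1/2}\le\delta$. If $j<\ell$, the lemma therefore applies to $X_j$, and (\ref{r3}) gives
\[
\tau_{j+1}=\tau_0y_0\cdots y_j\{1+O(C^\ell\rho)\}.
\]
This closes the induction and proves (i).

By (\ref{ind}) and (\ref{koebe}), $|\tau_\ell|\le2\rho|\psi'(y)|^{1/3}\le\nu^\ell\rho$. The holomorphic map $y\mapsto q_\ell$ differs from the identity by at most $C^\ell\rho$ on $B_{1/6}$. By Rouch\'e's theorem, it has an inverse $\iota:B_{1/8}\to B_{1/7}$. Cauchy's estimate on $B_{1/10}$ then gives (ii).
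\end{proof}

On the other hand, such curves over $B_{1/10}$ always contain failures.

\begin{Lem}\label{hole}
Let $\gamma$ be a $\rho$-curve on $B_{1/10}$ with $K\le K_0-1$ and $\rho$ sufficiently small. Then $\gamma(B_{1/10}\cap\mathbb R)$ meets both $\mathcal S_0$ and $\mathcal S_\infty$.
\end{Lem}

\begin{proof}
Let $X_0=\gamma(z)$, with $z$ in the real segment $S=\overline{B_{1/20}}\cap\mathbb R$. The symbol $o$ refers to $\rho\to0$ and is uniform on $S$. By Lemma \ref{reduce}, $X_1$ is regular and $q_1=f(z)+o(1)$. The estimates (\ref{r1}) and (\ref{r2}) need no lower bound on $|q|$, so they apply to $X_1$. They give $\Delta_2\ne0$, $K(X_2)\le K_0$ and
\[
\tau_2=\tau_1\{f(z)+o(1)\},\qquad h_2=-\tfrac12\tau_1^2\{1+o(1)\}\ne0,\qquad\omega_2=o(|h_2|).
\]
Since $f$ changes sign on $S$, the function $\tau_2$ has a zero in $S$. At the endpoints of $S$ we have $h_2=o(|\tau_2|)$.

Apply Lemma \ref{step} to $X_2$, for which $b\asymp|\tau_2|+|h_2|$. It gives $\omega_3\|W_3\|^2=o(b^2|\Delta_2|)$. By (\ref{s4}), (\ref{s5}) and (\ref{numden}), the denominator and the numerator of $e_{12}$ at $X_3$ are, respectively,
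\[
-\Delta_2\{\tau_2^2-h_2^2+o(b^2)\}\qquad\text{and}\qquad-\Delta_2\{h_2\tau_2+o(b^2)\}.
\]
The denominator is analytic in $z$, and it has opposite signs at an endpoint of $S$ and at a zero of $\tau_2$. It therefore has an isolated zero $z^*$, and $\gamma(z^*)\in\mathcal S_0$. At $z^*$ we have $|\tau_2|\asymp|h_2|\asymp b$, so the numerator does not vanish. The denominators in (\ref{alg}) other than $\pm(d_2-d_1)$ are nonzero, and $X_3$ is nearly orthogonal. Hence $\|X_4\|\to\infty$ as $z\to z^*$.
\end{proof}

\subsection{Construction of convergent orbits}
Let $\gamma$ be a continuous curve of real matrices. We call a real parameter $z$ {\it good} if $\gamma(z)$ satisfies (a) and (b) of Definition \ref{G}, and every real neighborhood of $z$ meets both $\gamma^{-1}(\mathcal S_0)$ and $\gamma^{-1}(\mathcal S_\infty)$. Then $\gamma(z)\in\mathcal G$. The good parameters form a Borel set, and the other real parameters are called {\it bad}. Goodness is preserved by a change of parameter, and a parameter that is good for $\Phi^k\circ\gamma$ is good for $\gamma$.

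\begin{Lem}\label{most}
Fix a disc $\Omega$ centered on the real axis and a compact interval $T\subset\Omega\cap(0,1)$. For $\rho$-curves $\gamma$ on $\Omega$ with $K\le K_0-2$, the Lebesgue measure of the bad parameters in $T$ tends to $0$ as $\rho\to0$, uniformly in $\gamma$.
\end{Lem}

\begin{proof}
{\it Step 1: typical orbits of $f$.}
Enlarge $\ell_*$ so that the branches associated with points of $T$ map $B_{1/6}$ into $\Omega$. By (\ref{koebe}), those associated with points of $B_{1/20}$ map $B_{1/6}$ into $B_{1/15}$.

Write $a_k=f^k(a)$. By Lemma \ref{acim} and Birkhoff's ergodic theorem, almost every $a\in T$ satisfies
\begin{equation}
\sum_{j<k}\log|a_j|=-\beta k+o(k),\label{birk}
\end{equation}
and its visits to $B_{1/20}$ have a positive limiting frequency. For such $a$, put $k_0=0$ and let $k_{i+1}$ be the first $k\ge k_i+\ell_*$ with $a_k\in B_{1/20}$. Then $\ell_i\equiv k_{i+1}-k_i=o(k_i)$. Let $\Gamma_L$ be the set of these $a$ for which
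\begin{equation}
C_1^{\ell_i}\le L\nu^{-k_i/20}\qquad\text{for all }i\ge0.\label{slow}
\end{equation}
The measure of $T\setminus\Gamma_L$ tends to $0$ as $L\to\infty$. We fix $L$, allow constants to depend on it, and take $\rho$ small.

{\it Step 2: an orbit of $\Phi$ that follows $(a_k)$.}
Let $a\in\Gamma_L$, and let $\psi_i$ be the branch of length $\ell_i$ that sends $a_{k_{i+1}}$ to $a_{k_i}$. Starting from $\gamma_0=\gamma$, we use Lemma \ref{block} to define
\[
\chi_i=\psi_i\circ\iota_i,\qquad\gamma_{i+1}=\Phi^{\ell_i}\circ\gamma_i\circ\chi_i.
\]
Here $\gamma_i$ is a $\nu^{k_i}\rho$-curve. By (\ref{slow}), the corresponding value of $\delta$ satisfies $\delta_i\le L\sqrt\rho\,\nu^{9k_i/20}$. Thus $\sum_i\delta_i=O(\sqrt\rho)$, and the hypotheses of Lemma \ref{block} hold for every $i$.

We have $|\chi_i'|\le1/250$, and $\chi_i(B_{1/10})\subset B_{1/15}$ for $i\ge1$. Hence there is a unique sequence with $z^{(i)}=\chi_i(z^{(i+1)})$ for all $i\ge0$, and it is real. Put $\sigma(a)=z^{(0)}$ and $X_0=\gamma(\sigma(a))$. Then all $X_k$ are defined, $X_{k_i}=\gamma_i(z^{(i)})$ and $q_{k_i}=z^{(i)}$. Iterating the inequality
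\[
|q_{k_i}-a_{k_i}|\le\tfrac12\bigl(|q_{k_{i+1}}-a_{k_{i+1}}|+\delta_i\bigr)
\]
gives $|q_{k_i}-a_{k_i}|=O(\sqrt\rho\,\nu^{9k_i/20})$.

By (\ref{crude}) and Cauchy's estimate, $f^j\circ\psi_i$ has Lipschitz constant $O(C_0^{\ell_i})$ on $B_{1/6}$ for $j\le\ell_i$. Lemma \ref{block}(i) and (\ref{slow}) therefore give $|q_k-a_k|=O(\sqrt\rho\,\nu^{8k_i/20})$ for $k_i\le k\le k_{i+1}$. In this range, both $1/|a_k|$ and $\nu^{k_i-k}$ are at most $C_1^{\ell_i}$. Using (\ref{slow}) twice more, we obtain
\begin{equation}
|q_k-a_k|=O(\sqrt\rho\,\nu^{k/4})\min\{1,|a_k|\}\qquad(k\ge0),\label{shadow}
\end{equation}
uniformly for $a\in\Gamma_L$.

{\it Step 3: $\sigma(a)$ is good.}
We have $\sum_k|\tau_k|\le\sum_i\ell_i\delta_i<\infty$. By (\ref{r3}), (\ref{shadow}) and (\ref{birk}),
\[
\log|\tau_k|=\log|\tau_0|+\sum_{j<k}\log|a_j|+O(1)=-\beta k+o(k).
\]
By (\ref{r2}) and (\ref{sym}), $X_k^\top X_k\to I$ and $\|X_{k+1}-X_k\|\asymp\|E(X_k)\|\asymp|\tau_k|$. So $X_k$ converges to an orthogonal matrix, and the first two assertions of (b) hold.

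By (\ref{r2}) and $\|W_k\|\le\omega_k$, both $\log\|W_k\|$ and $\log\omega_k$ equal
\[
\sum_{j<k}\log|\tau_j|+O(k)=-\tfrac12\beta k^2+o(k^2)\qquad(k\to\infty).
\]
In particular, (a) holds. The residual $AX-XD(X)$ is $O(\omega)$, and its lower left block $\Lambda W-W\diag(d_1,d_2)$ has norm $\asymp\|W\|$. Likewise $D(X)-D^*=O(\omega^2)$, while $|d_2-d_1|\asymp\|W\|^2$ by (\ref{numden}). This proves the rest of (b).

Finally, apply Lemma \ref{hole} to $\gamma_i$ and map the resulting parameters by $\chi_0\circ\cdots\circ\chi_{i-1}$. We obtain real points of $\gamma^{-1}(\mathcal S_0)$ and of $\gamma^{-1}(\mathcal S_\infty)$ that tend to $\sigma(a)$ as $i\to\infty$.

{\it Step 4: $\sigma$ almost preserves distances.}
Let $\hat a\ne a$ be another point of $\Gamma_L$, with associated sequences $\hat a_k$, $\hat X_k$ and $\hat q_k$. We keep the times $k_i$ and the maps $\psi_i,\chi_i,\gamma_i$ that belong to $a$. Let $p$ be the first index with $\hat a_{k_p}\notin\psi_p(B_{1/12})$. It exists because the branches are uniform contractions and $\hat a\ne a$. For $i<p$ we have $\hat a_{k_i}=\psi_i(\hat a_{k_{i+1}})$ and $\hat a_{k_{i+1}}\in B_{1/12}$.

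We claim that $\hat X_{k_i}=\gamma_i(\hat q_{k_i})$ for $i\le p$, and that $\hat q_{k_i}=\chi_i(\hat q_{k_{i+1}})$ for $i<p$. The first identity holds for $i=0$. Suppose that it holds for some $i<p$. Since $\delta_i\le1/200$, Rouch\'e's theorem gives $\iota_i(B_{1/10})\supset B_{1/11}$. By Koebe's one-quarter theorem, (\ref{crude}) and (\ref{slow}), the set $\chi_i(B_{1/10})$ then contains a disc of radius $c_1\nu^{k_i/20}$ about $\hat a_{k_i}$, where $c_1>0$ depends only on $L$. For small $\rho$ this disc contains $\hat q_{k_i}$, by (\ref{shadow}) applied to $\hat a$. Thus $\hat q_{k_i}=\chi_i(y)$ for some $y\in B_{1/10}$. It follows that $\hat X_{k_{i+1}}=\gamma_{i+1}(y)$ and $y=\hat q_{k_{i+1}}$, which proves the claim.

For $i\le p$, put
\[
R_i=\frac{|q_{k_i}-\hat q_{k_i}|}{|a_{k_i}-\hat a_{k_i}|}.
\]
The set $\psi_p(B_{1/12})$ contains a disc of radius $c_1\nu^{k_p/20}$ about $a_{k_p}$, but it does not contain $\hat a_{k_p}$. Hence $R_p=1+O(\sqrt\rho)$ by (\ref{shadow}). For $i<p$, the quotient $R_i/R_{i+1}$ is the mean of $|\chi_i'|$ between $q_{k_{i+1}}$ and $\hat q_{k_{i+1}}$, divided by the mean of $|\psi_i'|$ between $a_{k_{i+1}}$ and $\hat a_{k_{i+1}}$. By (\ref{koebe}), (\ref{shadow}) and the bounds on $\iota_i$, it equals $1+O(\sqrt\rho\,\nu^{k_i/4})$. Multiplying these estimates, we get
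\[
|\sigma(a)-\sigma(\hat a)|=\{1+O(\sqrt\rho)\}\,|a-\hat a|.
\]
The outer measure of $\sigma(\Gamma_L)$ is therefore at least $1-O(\sqrt\rho)$ times the measure of $\Gamma_L$. This set consists of good parameters and lies within $O(\sqrt\rho)$ of $T$. Letting $\rho\to0$ and then $L\to\infty$ completes the proof.
\end{proof}

\subsection{Random initial matrices}
An accurate initial matrix has $h\approx0$, and so $q\approx1$. This value is not typical for $f$, since by (\ref{crit}) it falls onto the repelling cycle $\{\frac12,-1\}$. It remains to show that the term $c(q)\tau^2$ in (\ref{r4}) pushes the iteration off this cycle.

Let $P\in\mathbb R^{n\times n}$, with lower left $(n-2)\times2$ block $P_{21}$, and suppose that $P_{21}^\top\Lambda P_{21}$ is not a multiple of $I$. Let $P^\theta$ be $P$ with this block replaced by $P_{21}e^{-\theta J}$. For $X_0=I+\varepsilon P^\theta$ we have
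\begin{equation}
\Delta=\varepsilon^2\Delta_P\cos2(\theta-\theta_P),\qquad\tau=\tfrac12\tan2(\theta-\theta_P),\label{cauchy}
\end{equation}
where $\theta_P$ is any of the four angles modulo $2\pi$ at which $m_{12}=0$, and $\Delta_P\ne0$. The condition $|\tau|\le\rho$ defines four arcs. We parametrize each of them by $s=\tau/\rho\in[-1,1]$.

\begin{Lem}\label{start}
Fix such a matrix $P$ and one of the four arcs. If $\rho\to0$ and $0<\varepsilon\le\rho^6$, the measure of the bad parameters $s\in[-1,1]$ of the curve $X_0(s)$ tends to $0$.
\end{Lem}

\begin{proof}
Fix $s_0\in(0,\frac12)$ and a sequence of pairs $(\rho,\varepsilon)$. It suffices to prove the assertion for $s_0<|s|\le1$ and along a subsequence. We work on the complex annulus $s_0<|s|<2$. There $X_0(s)$ is holomorphic, and $K\le K_0-3$ for a suitable $K_0$ depending on $P$. Since $h$ and $\omega$ are $O(\rho^6)$, the matrix $X_0(s)$ is regular and $q_0=1+O(\rho^4)$. By (\ref{r3}) and (\ref{r4}),
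\[
q_1=\tfrac12+O(\rho^3),\qquad\tau_1^2=\rho^2s^2\{1+o(1)\}.
\]

Consider two steps from a regular matrix with $q=\frac12+\zeta$ and $\tau^2=u$, where $\zeta$ and $u$ are small. We use (\ref{r3}), (\ref{r4}), $f'(\frac12)=8$ and $f'(-1)=-1$. Up to errors $O(|\zeta|^2+|u|^{3/2})$, the pair $(q,\tau^2)$ moves as follows:
\[
(\tfrac12+\zeta,\ u)\ \mapsto\ (-1+8\zeta-\tfrac{19}2u,\ \tfrac14u)\ \mapsto\ (\tfrac12-8\zeta+\tfrac{15}2u,\ \tfrac14u).
\]
To the same accuracy, $v=\zeta-\frac{10}{11}u$ is multiplied by $-8$. Also, by (\ref{r3}), $|u|$ is reduced by a factor of at least $3$.

Let $u_j$ and $v_j$ be the values at $X_{2j+1}$. Then
\[
v_0=-\tfrac{10}{11}\rho^2s^2\{1+o(1)\},\qquad|u_0|\le2|v_0|.
\]
As long as $v_j$ is small, induction gives $|u_j|\le2|v_j|$ and $v_{j+1}=-8v_j\{1+O(|v_j|^{1/2})\}$. Meanwhile the iterates stay regular and $|\tau|\le3\rho$. By (\ref{r2}), the total increase of $K$ is $O(\sqrt\rho)$.

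Fix a small $\eta>0$ and choose $j$ with $\eta<8^j\rho^2\le8\eta$. The relative errors above are dominated by a geometric series, so $v_j=(-8)^jv_0\{1+O(\sqrt\eta)\}$. Hence
\[
\tfrac12\eta|s|^2\le|v_j|\le8\eta|s|^2.
\]
By Montel's theorem, the functions $s\mapsto q(X_{2j+1}(s))$ converge locally uniformly along a subsequence. Their limit $Q$ satisfies $\frac12\eta|s|^2\le|Q(s)-\frac12|\le8\eta|s|^2$. So $Q$ is not constant, and it maps real points into $(0,1)$.

All but countably many real $s$ in the annulus have $Q'(s)\ne0$. Fix such a point. On a fixed disc $\Omega$ centered at $Q(s)$, all late terms of the subsequence have holomorphic inverses, which converge to the local inverse of $Q$. With $q$ as the parameter, $X_{2j+1}$ is thus a $3\rho$-curve on $\Omega$ with $K\le K_0-2$. By Lemma \ref{most}, the measure of the bad parameters in a fixed neighborhood of $s$ tends to $0$. Finitely many such neighborhoods cover the real set $s_0<|s|\le1$ up to arbitrarily small measure.
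\end{proof}

Averaging over $P$ now leads to the main theorem.

\begin{Thm}\label{main}
Let $A$ be a real symmetric matrix of order $n\ge3$ with one double eigenvalue and $n-2$ simple eigenvalues, and let $X^*$ be an eigenvector matrix of $A$. Apply the basic algorithm in exact arithmetic to $X_0=X^*(I+\varepsilon P)$, where the entries of $P$ are independent standard normal variables. With $\mathcal G$ as in Definition \ref{G}, the following hold.
\begin{itemize}
\item[(i)] $\displaystyle\lim_{\rho\to0}\ \liminf_{\varepsilon\to0}\ \Pr\bigl(X_0\in\mathcal G\ \big|\ \|E(X_0)\|\le\rho\bigr)=1$.
\item[(ii)] $\displaystyle\liminf_{\varepsilon\to0}\Pr(X_0\in\mathcal G)>0$ and $\displaystyle\liminf_{\varepsilon\to0}\Pr(X_0\in\mathcal S_\infty)\ge1-\tfrac2\pi\arctan4>0.15$.
\item[(iii)] $\mathcal G$ has positive Lebesgue measure in every neighborhood of $X^*$, but it is nowhere dense.
\end{itemize}
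\end{Thm}

\begin{proof}
The normalization $X^*=I$ does not change the law of $P$. Since $n\ge3$, the matrix $P_{21}^\top\Lambda P_{21}$ is almost surely not a multiple of $I$. If $\theta$ is uniform on the circle and independent of $P$, then $P^\theta$ has the same law as $P$, so we may take $X_0=I+\varepsilon P^\theta$. By (\ref{cauchy}), $\tau_0$ does not depend on $\varepsilon$, and
\[
\Pr(|\tau_0|\le\rho\mid P)=\tfrac2\pi\arctan2\rho.
\]
On each of the four arcs, the conditional density of $s$ is bounded uniformly for small $\rho$. Lemma \ref{start} and dominated convergence with respect to $P$ give
\[
\Pr(X_0\in\mathcal G\mid|\tau_0|\le\rho)\to1\qquad(\rho\to0),
\]
uniformly in $0<\varepsilon\le\rho^6$.

By (\ref{s1}), $E(X_0)\to\diag(\tau_0J,0)$ almost surely as $\varepsilon\to0$. For fixed $\rho$, the events $\|E(X_0)\|\le\rho$ and $|\tau_0|\le\rho$ therefore differ by a set whose probability tends to $0$. This proves (i) and the first part of (ii). It also shows that $\|X_1\|\to(1+\tau_0^2)^{1/2}$, which exceeds $\sqrt5$ when $|\tau_0|>2$. The second part of (ii) follows.

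The law of $X_0$ is absolutely continuous and concentrates at $X^*$, so (ii) gives the first part of (iii). Finally, $\mathcal G$ lies in the closure of the open set $\mathcal S_\infty$ and is disjoint from it. Hence $\mathcal G$ is nowhere dense.
\end{proof}

Thus a double eigenvalue does not by itself prevent the basic algorithm from converging. On $\mathcal G$, however, the eigenvectors gain only a factor $e^{-\beta}\ge2^{-1/3}$ per step on average, even though the residual decays superlinearly, and convergence is never stable under perturbation of $X_0$. The equations shown in \cite{SY} to be redundant are in this sense also harmful. We have not shown that almost every convergent initial matrix lies in $\mathcal G$, and our analysis does not cover higher multiplicities, several multiple eigenvalues or rounding errors.

\end{document}
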